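# The Number of Local Moments Needed for Minimax Estimation of a Sobolev Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial histogram replaces a sample by its moments within bins. We determine how many such moments must be kept if no accuracy is to be lost. The criterion is the asymptotic minimax integrated mean squared error, constant included, over a periodic Sobolev ball of smoothness $\beta>d/2$ on the $d$-dimensional unit cube. The bins are convex and nonrandom, the order may vary from bin to bin, and every estimator based on the exact moments is allowed.

The least number of moments is asymptotically $\sqrt\pi\,\Gamma(d/2+1)/\Gamma((d+1)/2)$ times the number of Fourier coefficients in Pinsker's estimator. This factor is $\pi/2$ in one dimension and grows like $\sqrt{\pi d/2}$. For rectangular bins it grows exponentially with $d$. For bounded orders, and in particular for bin counts, it is infinite. When the bins have bounded eccentricity and the orders tend to infinity, the exact asymptotic minimax error below the threshold is also obtained.

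KEY WORDS: Polynomial histogram, local moments, binned data, minimax IMSE, Pinsker's constant, Fisher information, isodiametric inequality.

## 1 Introduction

A histogram can be accumulated in one pass, after which the data may be discarded. Sagae and Scott (1997) kept this advantage and reduced the bias by recording the sample moments of each bin up to order $k$ and matching them with a polynomial. They found that the integrated variance grows in proportion to $k+1$. They also expressed the belief that, for massive data sets, the accuracy of the local moments would make up for any loss of efficiency.

Later authors fitted penalized splines to local moments (Papkov and Scott, 2010; Lambert, 2021), extended the estimator to several dimensions (Jing, Koch and Naito, 2012), and compared moments with counts as summaries of long-tailed data (Stokely et al., 2026). These studies leave open whether any procedure can recover from the moments the accuracy available from the raw data, and how many moments this takes. Rates of convergence do not settle the matter, because counts already give higher-order rates (Minnotte, 1998).

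We answer both questions for the minimax integrated mean squared error (IMSE) over a periodic Sobolev ball with $\beta>d/2$. With raw data, the optimal estimator uses the frequencies below a cutoff $\Omega$ (Pinsker, 1980; Efromovich and Pinsker, 1982). For convex bins of bounded eccentricity and growing order, we show that nothing is lost exactly when the order of every bin is asymptotically at least $\Omega$ times half its diameter. We then minimize the total number of moments over all nonrandom convex partitions and all choices of orders.

The constant $\pi/2$ has a deterministic ancestor in the rule that polynomials need $\pi$ degrees of freedom per wavelength (Gottlieb and Orszag, 1977). The poor resolution of total-degree polynomials along the diagonal of a cube is discussed by Trefethen (2017). Our upper bounds adapt these ideas.

The closest statistical result known to us is that of Zhu and Lafferty (2018), who found the exact Sobolev minimax risk in a Gaussian model when the estimate must be stored in a given number of bits. Our problem differs in three respects: (i) the summary consists of prescribed running sums, whereas their encoder is unrestricted; (ii) the answer depends on the geometry of the bins; (iii) the moments are exact real numbers computed from a non-Gaussian sample.

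Point (iii) is the main difficulty. Exact moments can reveal more than their expectations suggest, since $k$ power sums determine $k$ observations. Lemma 4 bounds this extra information while the number of moments grows.

Section 2 fixes the notation. Section 3 states and proves the results. Section 4 works out two examples, and Section 5 discusses consequences and limitations.

## 2 Notation and Definitions

Let $X_1,\dots,X_n$ be independent with density $f$ on $I=[0,1]^d$. Functions on $I$ are extended periodically. We write $\|\cdot\|$ for the norm of $L^2(I)$ and for the operator norm, $|B|$ for the volume of $B$, and $V_d$ for the volume of the unit ball. For $\xi\in2\pi\mathbb Z^d$ put $e_\xi(x)=e^{i\xi\cdot x}$, and define

$$R_\beta(f)=\sum_\xi|\xi|^{2\beta}|\langle f,e_\xi\rangle|^2,\qquad \mathcal F=\{\text{densities } f: R_\beta(f)\le Q\}.$$

Throughout, $d$, $\beta>d/2$ and $Q>0$ are fixed, so $\mathcal F$ is uniformly bounded. Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

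A *design* $D$ is a nonrandom finite partition of $I$, up to null sets, into convex bins $B_j$ of positive volume, together with orders $k_j\ge0$. Let $r_j$ be half the diameter of $B_j$. The summary $T$ consists of the local moments

$$\frac1n\sum_{X_i\in B_j}X_i^\alpha,\qquad \alpha_1+\dots+\alpha_d\le k_j .$$

Their number is $N(D)=\sum_jq_j$, where $q_j=\binom{k_j+d}{d}$.

Let $P$ be the orthogonal projection onto the functions that are polynomials of total degree at most $k_j$ on each $B_j$. The polynomial histogram $\tilde f$ is the function in this space whose local moments equal $T$. Thus $E\tilde f=Pf$. Define

$$\mathrm{IMSE}^*(D)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2,$$

where $\hat f$ ranges over all measurable functions of $T$. Let $\mathrm{IMSE}^*_{\rm raw}$ be the same quantity for estimators based on the whole sample. A sequence of designs $D_n$ is *efficient* if $\mathrm{IMSE}^*(D_n)\sim\mathrm{IMSE}^*_{\rm raw}$.

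For a cutoff $\omega$, Pinsker's weights are $w_\xi=(1-|\xi/\omega|^\beta)_+$. Put

$$\rho_n(\omega)=Q\omega^{-2\beta}+\frac{A\omega^d}{n},\qquad A=\frac{V_d}{(2\pi)^d}\,\frac{2\beta^2}{(d+\beta)(d+2\beta)}. \tag{1}$$

The minimizer of $\rho_n$, and the asymptotic number of frequencies below it, are

$$\Omega=\Big(\frac{2\beta Qn}{dA}\Big)^{1/(2\beta+d)},\qquad N_0=V_d\Big(\frac{\Omega}{2\pi}\Big)^d. \tag{2}$$

Note that $N_0$ has order $n^{d/(2\beta+d)}$, with exponent below $1/2$. If $\omega\to\infty$ and $\theta=\omega/\Omega\le1$, Riemann sums give

$$\sum_\xi w_\xi^2\sim A\omega^d,\qquad \frac{\omega^{2\beta}}n\sum_\xi w_\xi(1-w_\xi)\sim Q\theta^{2\beta+d}, \tag{3}$$

and therefore

$$\rho_n(\omega)\sim\frac1n\sum_\xi w_\xi+Q(1-\theta^{2\beta+d})\omega^{-2\beta}. \tag{4}$$

The raw-data risk is

$$\mathrm{IMSE}^*_{\rm raw}\sim\rho_n(\Omega)=\frac{\beta}{\beta+d}\,\frac{N_0}{n}. \tag{5}$$

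For $d=1$ this is due to Efromovich and Pinsker (1982). The proof of Theorem 1 also gives (5) for every $d$.

Finally, for $0<\delta<1$, a bin is *$\delta$-coarse* if

$$\Omega r_j\ge\delta\quad\text{and}\quad k_j\le\max\{1/\delta,\ (1-\delta)\Omega r_j\}.$$

## 3 Theoretical Properties of Estimators Based on Local Moments

The first theorem gives the exact risk for high orders. The second treats arbitrary convex bins and orders, and the third finds the least storage.

**Theorem 1:** *Suppose that $\min_jk_j\to\infty$ and that each bin of $D_n$ contains a ball of radius $c_0r_j$, for a fixed $c_0>0$. Let*

$$\theta=\min\Big\{1,\ \min_j\frac{k_j}{\Omega r_j}\Big\}.$$

*Then*

$$\mathrm{IMSE}^*(D_n)\sim\rho_n(\theta\Omega)\sim\frac{d\,\theta^{-2\beta}+2\beta\,\theta^d}{2\beta+d}\ \mathrm{IMSE}^*_{\rm raw}. \tag{6}$$

**Theorem 2:** *(a) If, for every $\delta$, the design $D_n$ has no $\delta$-coarse bin when $n$ is large, then $D_n$ is efficient.*

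*(b) If $D_n$ is efficient and $N(D_n)=O(n^{1/2-\eta})$ for some $\eta>0$, then for every $\delta$ the total volume of the $\delta$-coarse bins tends to zero.*

**Theorem 3:** *Every efficient sequence of designs satisfies*

$$\liminf\frac{N(D_n)}{N_0}\ \ge\ \gamma_d=\frac{(2\pi)^d}{d!\,V_d^2}=\frac{\sqrt\pi\,\Gamma(d/2+1)}{\Gamma((d+1)/2)}, \tag{7}$$

*and there is an efficient sequence with $N(D_n)\sim\gamma_dN_0$. For designs with rectangular bins, both assertions hold with $\gamma_d$ replaced by $\gamma_dV_d(\sqrt d/2)^d$. An efficient sequence with bounded orders must have $N(D_n)/N_0\to\infty$.*

The proofs rest on five lemmas. The first two give the upper bounds. Let $S_\omega$ be the projection onto the frequencies $|\xi|\le\omega$.

**Lemma 1:** *Let $0<\delta<1$ and $0<\tau\le1$. Suppose that each bin satisfies either $\omega r_j\le\tau$, or both $\omega r_j\le(1-\delta)k_j$ and $k_j\ge1/\tau$. Then $\|(1-P)S_\omega\|\le C\sqrt\tau$, where $C$ depends only on $d$ and $\delta$.*

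**Proof of Lemma 1:** Fix a bin $B$ and drop its index. For $\xi\in\mathbb R^d$ with $|\xi|\le(1+\delta)\omega$, the values of $\xi\cdot x$ on $B$ lie in an interval of half-length $a\le(1+\delta)\omega r$.

In the first case, $e^{i\xi\cdot x}$ is within $E_B=2\tau$ of a constant on $B$. In the second case, $a\le(1-\delta^2)k$. Bernstein's theorem for analytic functions approximates $e^{iaz}$ on $[-1,1]$ by a polynomial of degree $k$ with error at most $2e^{a\sinh t-kt}/(e^t-1)$, for any $t>0$. A small fixed $t$ gives an error at most $E_B=Ce^{-ck}$.

Take a Schwartz function $\Psi$ whose Fourier transform is one on the unit ball and vanishes outside the ball of radius $1+\delta$. By Fourier inversion and the decay of $\Psi$, the $L^2(B)$ distance from $\Psi(\omega(\cdot-y))$ to the polynomials of degree at most $k$ is bounded by

$$C|B|^{1/2}\min\{E_B,(1+\omega\,\mathrm{dist}(y,B))^{-2d-2}\}\le C|B|^{1/2}\frac{\sqrt{E_B}\,(1+2\omega r)^{d+1}}{(1+\omega|x-y|)^{d+1}}$$

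for every $x\in B$. In both cases the numerator of the fraction is at most $C\sqrt\tau$.

If $g=S_\omega g$, then $g(x)=\int_{\mathbb R^d}\omega^d\Psi(\omega(x-y))g(y)\,dy$. With $\Theta(x)=\omega^d(1+\omega|x|)^{-d-1}$, Minkowski's inequality gives

$$\|g-Pg\|_{L^2(B)}\le C\sqrt\tau\,\big\|\,|g|*\Theta\,\big\|_{L^2(B)}.$$

Square, sum over the bins and apply Young's inequality. ∎

**Lemma 2:** *If $\omega\to\infty$ and $\|(1-P)S_\omega\|\to0$, then $\mathrm{IMSE}^*(D_n)\le(1+o(1))\rho_n(\omega)$.*

**Proof of Lemma 2:** Write $S=S_\omega$ and $\epsilon=\|(1-P)S\|$. On the range of $S$, the operator $H=SPS$ is within $\epsilon^2$ of the identity. Let $W$ multiply $e_\xi$ by $w_\xi$, and define

$$\hat f=WH^{-1}S\tilde f. \tag{8}$$

Its expectation is $Wf+WH^{-1}SP(1-S)f$. Both $\|f-Wf\|$ and $\|f-Sf\|$ are at most $\sqrt Q\,\omega^{-\beta}$, and $\|SP(1-S)\|\le\epsilon$. The integrated squared bias is therefore at most $(1+C\epsilon)Q\omega^{-2\beta}$.

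The coefficient of $e_\xi$ in $H^{-1}S\tilde f$ is the sample mean of the conjugate of $PH^{-1}e_\xi$. This function is within $C\epsilon$ of $e_\xi$ in $L^2$. Since $f$ is bounded, the coefficient has variance at most $(1+C\epsilon)/n$. Now use (3). ∎

We turn to the lower bounds. Let $\lambda$ denote the uniform probability measure on $[-1,1]$ or on $[-1,1]^d$. Let $t_k(a)$ be the squared $L^2(\lambda)$ distance from $e^{iaz}$ to the polynomials of degree at most $k$.

**Lemma 3:** *For $0<\delta<1$ there is $c>0$ such that $t_k(a)\ge c$ whenever $a\ge\delta$ and $k\le\max\{1/\delta,(1-\delta)a\}$.*

**Proof of Lemma 3:** The operator $\mathcal Lg=-((1-z^2)g')'$ is symmetric on smooth functions, and its norm on polynomials of degree at most $k$ is $k(k+1)$. Let $e(z)=e^{iaz}$, and let $g$ be its projection onto these polynomials. For a fixed integer $m$ and large $a$,

$$\mathcal L^me=a^{2m}\{(1-z^2)^m+O(1/a)\}\,e.$$

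Also $\int(1-z^2)^md\lambda\ge1/(m+1)$. The identity $\langle\mathcal L^me,e\rangle=\langle e,\mathcal L^mg\rangle+\langle\mathcal L^me,e-g\rangle$ then yields

$$\sqrt{t_k(a)}\ge\frac1{m+1}-\Big(\frac{k+1}a\Big)^{2m}-O(1/a).$$

For large $a$ we have $k+1\le(1-\delta/2)a$, and a suitable $m$ keeps the right side away from zero. The remaining $a$ lie in a compact interval and admit finitely many $k$. There $t_k$ is continuous and positive. ∎

A *prism* $\Pi$ is a parallelepiped contained in the closure of a bin, with affine coordinates $(z,y)\in[-1,1]\times[-1,1]^{d-1}$. Let $k$ be the order of that bin and put $\kappa=k+1$. A bounded real function $u$ is *invisible on $\Pi$* if it vanishes outside $\Pi$ and

$$\int_{-1}^1z^iu(z,y)\,dz=0\qquad\text{for all } y\text{ and } 0\le i\le k.$$

Then $Pu=0$, and $v(z,y)=\int_{-1}^zu(z',y)\,dz'$ vanishes at $z=\pm1$.

Let $p_i$ be the Legendre polynomials orthonormal for $\lambda$. Let $\psi$ be the vector with entries

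$$\frac{p_i'(z)}{\sqrt{i(i+1)}}\prod_{l=1}^{d-1}p_{\alpha_l}(y_l),\qquad 1\le i\le k,\quad 0\le\alpha_l\le k.$$

Put $s=\sqrt{1-z^2}$ and $b=s^2\psi$, and let primes denote derivatives in $z$. By Legendre's equation, $\int s^2\psi\psi^Td\lambda$ is the identity, and the largest eigenvalue of $\int b'b'^Td\lambda$ is $k(k+1)$. From $p_i^2\le2i+1$ and the inequalities of Bernstein and Markov,

$$|s\psi|^2\le\kappa^{2d},\qquad|\psi|^2\le\kappa^{2d+2},\qquad|b'|^2\le\kappa^{2d+2}. \tag{9}$$

For $\int u=0$, the Fisher information of $T$ in the direction $u$ is

$$J_f(u)=E_f\Big(E_f\Big[\sum_i\frac{u(X_i)}{f(X_i)}\ \Big|\ T\Big]\Big)^2.$$

This is a nonnegative quadratic form, bounded by $n\int u^2/f$.

An invisible perturbation leaves the expectation of $T$ unchanged. The next lemma shows that it also has little effect on the distribution of $T$. We move one part of the sample to produce the perturbation, and move another part so that every moment is restored exactly. Bounding Fisher information by the divergence of a vector field is an idea used by Artstein et al. (2004). Splitting off a smooth component of the density is a classical device; see Bally and Caramellino (2016).

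**Lemma 4:** *Fix $0<\eta<1$. Let $\Pi_j$ be prisms in distinct bins with*

$$n|\Pi_j|\ge n^\eta\kappa_j^{2d}. \tag{10}$$

*Let $u=\sum_ju_j$, with $u_j$ invisible on $\Pi_j$, and suppose $3/4\le f\le5/4$. Then, for $n\ge n_0(d,\eta)$,*

$$J_f(u)\le C\sum_j\kappa_j^2\int v_j^2|\psi|^2d\lambda+\|u\|^2\le C'n^{1-\eta}\|u\|^2, \tag{11}$$

*where $\psi$ in the $j$-th term has order $k_j$, and $C,C'$ depend only on $d$.*

**Proof of Lemma 4:** We begin with the second inequality. On one prism, expand $v/s^2$ in the functions $p_i'/\sqrt{i(i+1)}$, which form an orthonormal basis for the weight $s^2$. Since $\int vp_i'\,dz=-\int up_i\,dz$ vanishes for $i\le k$, we get $\int v^2s^{-2}d\lambda\le\kappa^{-2}\int u^2d\lambda$. By (9) and (10),

$$\kappa_j^2\int v_j^2|\psi|^2d\lambda\le\frac{\kappa_j^{2d}}{|\Pi_j|}\|u_j\|^2\le n^{1-\eta}\|u_j\|^2. \tag{12}$$

*Reduction to one prism.* Independently mark each observation that lies in a prism as *free* with probability $1/(2f(X_i))$, and otherwise as *active*. Put $f_1=f-1/2$. Let $Z_j$ be the sum of $u_j/f_1$ over the active points of $\Pi_j$. The conditional expectation of $\sum_jZ_j$ given the sample is $\sum_iu(X_i)/f(X_i)$.

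Let $T_j$ list the sums, over all points of $\Pi_j$, of the monomials of degree at most $k_j$ in each prism coordinate. Then $T$ is determined by the $T_j$ and the observations outside the prisms. Condition on those observations, and on the prism and the mark of every other observation. The pairs $(Z_j,T_j)$ are now independent, and each $Z_j$ has mean zero. Hence $J_f(u)$ is at most the sum over $j$ of $E(E[Z_j\mid T_j])^2$, computed conditionally and then averaged.

Fix one prism and drop its index from $Z$, $u$, $v$ and $\Pi$. Its $\nu$ free points are uniform, and its $\nu'$ active points have density proportional to $f_1$. Except with probability $Ce^{-cn^\eta}$, both counts lie between $n|\Pi|/8$ and $2n|\Pi|$. Assume for now that they do. If $k=0$, then $T_j$ is fixed and $E[Z\mid T_j]=0$, so assume also that $k\ge1$.

*Moving the active points.* After a linear change of coordinates, $T_j=(T',T'')$. Here $T''$ does not involve the $z$-coordinates, and the derivative of $T'$ in the $z$-coordinate of a point $x$ is $\psi(x)$. Put

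$$\mathbf m=\sum_{\rm active}(v\psi/f_1)(x_i).$$

The terms have mean zero, because $\int v\psi\,d\lambda=0$. Thus

$$E|\mathbf m|^2\le16\nu'\int v^2|\psi|^2d\lambda. \tag{13}$$

Let $G$ be a smooth compactly supported function of $T_j$, with gradient $\nabla G$ in $T'$. Let $\chi$ be a bounded function of the free points. Integration by parts in the $z$-coordinates of the active points gives

$$E[G\chi Z]=-E[\chi\,\nabla G\cdot\mathbf m]. \tag{14}$$

*Compensating with the free points.* From here on, sums run over the free points, and $\partial_i$ is the derivative in $z_i$. Put

$$M=\sum_i(s^2\psi\psi^T)(x_i),\qquad M_1=\sum_i(b'b'^T)(x_i).$$

Take a smooth $\vartheta:\mathbb R\to[0,1]$ that is zero below $1/4$ and one above $1/2$. Define

$$\chi=\det\vartheta(M/\nu),\qquad\mathbf a=\chi M^{-1}\mathbf m,\qquad Y_i=b(x_i)\cdot\mathbf a,$$

with $\mathbf a=0$ where $\chi=0$. The field $Y$ is smooth in the free points, $Y_i$ vanishes at $z_i=\pm1$, and $\sum_iY_i\psi(x_i)=\chi\mathbf m$. A second integration by parts turns the right side of (14) into $E[G\operatorname{div}Y]$. Therefore

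$$E[Z\mid T_j]=E[\operatorname{div}Y+(1-\chi)Z\mid T_j]. \tag{15}$$

*Bounding the divergence.* Integrating by parts twice gives

$$E(\operatorname{div}Y)^2=E\sum_{i,l}\partial_lY_i\,\partial_iY_l.$$

There are no boundary terms, since for $i\ne l$ both $Y_i$ and $\partial_lY_i$ vanish at $z_i=\pm1$. Multiplying the entry $\partial_lY_i$ by $s_l/s_i$ does not change the double sum. By the Cauchy–Schwarz inequality, the double sum is thus at most

$$\sum_{i,l}\Big(\frac{s_l}{s_i}\partial_lY_i\Big)^2\le2\,\mathbf a^TM_1\mathbf a+2\sum_ls_l^2(\partial_l\mathbf a)^TM(\partial_l\mathbf a). \tag{16}$$

Let $\mathcal E$ be the event that all eigenvalues of $M$ exceed $\nu/2$ and that $\|M_1\|<2\kappa^2\nu$. We use the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $L$, whose expectation has extreme eigenvalues $\mu_-\le\mu_+$. Its least eigenvalue is at most $\mu_-/2$ with probability at most $qe^{-\mu_-/(8L)}$. Its largest is at least $2\mu_+$ with probability at most $qe^{-\mu_+/(3L)}$. By (9) and (10), $\mathcal E$ fails with probability at most $2ne^{-cn^\eta}$.

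On $\mathcal E$ we have $\chi=1$ locally, and

$$\mathbf a^TM\mathbf a\le\frac{2|\mathbf m|^2}\nu,\qquad\mathbf a^TM_1\mathbf a\le\frac{8\kappa^2|\mathbf m|^2}\nu,\qquad\partial_l\mathbf a=-M^{-1}(\partial_lM)\mathbf a.$$

Direct differentiation gives, with all functions evaluated at $x_l$,

$$s(\partial_lM)\mathbf a=(b'+2z\psi)(s\psi\cdot\mathbf a)+s\psi\,(b'\cdot\mathbf a).$$

By (9), the last sum in (16) is at most

$$\frac C\nu\big(\kappa^{2d+2}\,\mathbf a^TM\mathbf a+\kappa^{2d}\,\mathbf a^TM_1\mathbf a\big)\le\frac{C\kappa^{2d+2}|\mathbf m|^2}{\nu^2}.$$

Since $\kappa^{2d}\le8\nu$, the whole of (16) is at most $C\kappa^2|\mathbf m|^2/\nu$ on $\mathcal E$. By (13), this contributes at most $C\kappa^2\int v^2|\psi|^2d\lambda$.

*The exceptional events.* The function $\chi$ is Lipschitz in $M/\nu$ with constant $C\kappa^d$, and it vanishes with its gradient unless $\|M^{-1}\|\le4/\nu$. So (16) is always at most $n^C|\mathbf m|^2$. The event $\mathcal E$ is independent of $\mathbf m$ and $Z$, whose second moments are at most $n^C\|u\|^2$ by (10), (12) and (13). Consequently the complement of $\mathcal E$, the term $(1-\chi)Z$ in (15), and the exceptional counts together contribute at most $n^Ce^{-cn^\eta}\|u\|^2$. This is below $\|u\|^2$ for large $n$. Summing over the prisms proves (11). ∎

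The last lemma constructs an invisible function whose frequency is barely above $k/r$.

**Lemma 5:** *Let $\epsilon,c_0>0$. There are $k_1$ and $C$, depending only on $\epsilon,c_0,\beta,d$, with the following property. If a bin of half-diameter $r$ and order $k\ge k_1$ contains a ball of radius $c_0r$, then it has a prism $\Pi$ with $|\Pi|\ge r^d/C$ and a nonzero invisible function $u$ such that*

$$R_\beta(u)\le(1+\epsilon)(k/r)^{2\beta}\|u\|^2,\qquad\kappa^2\int v^2|\psi|^2d\lambda\le C(k/r)^d\|u\|^2. \tag{17}$$

**Proof of Lemma 5:** Take convex combinations, with weights $1-\delta$ and $\delta$, of a diameter and the ball. They contain a rectangular prism with half-length $(1-\delta)r$ in $z$ and half-width $\delta c_0r/\sqrt d$ in every other coordinate.

Fix integers $m>l\ge\beta$ and a nonzero smooth function $U(y)$ of compact support in $(-1,1)^{d-1}$, with $U=1$ if $d=1$. Put

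$$L=k+m,\qquad F(z)=(1-z^2)_+^L,\qquad u=F^{(k+1)}(z)U(y).$$

Integration by parts shows that $u$ is invisible, with $v=F^{(k)}U$. Also $u$ has $l$ square-integrable weak derivatives.

Let $I_i=\int(F^{(i)})^2$. The Fourier transform of $F$ is a multiple of $J_\mu(t)t^{-\mu}$, where $J_\mu$ is the Bessel function of order $\mu=L+1/2$. The Weber–Schafheitlin formula (Watson, 1944, §13.41) states that

$$\int_0^\infty\frac{J_\mu(t)^2}{t^{2a+1}}\,dt=\frac{(2a)!\,\Gamma(\mu-a)}{2^{2a+1}(a!)^2\,\Gamma(\mu+a+1)}$$

for integers $0\le a<\mu$. Taking $a=L-i$ and using Plancherel's theorem, we obtain

$$\frac{I_{i+1}}{I_i}=\Big(i+\frac12\Big)\Big(2L-i+\frac12\Big)\frac{2(L-i)}{2(L-i)-1},\qquad0\le i<L. \tag{18}$$

For $k\le i\le k+l$, this ratio is $k^2\{1+O(1/m)+o(1)\}$ as $k\to\infty$.

Compute $R_l(u)=\int|\nabla^lu|^2$ along the axes of the prism. The terms containing a derivative in $y$ are $O(k^{2l-2}r^{-2l})\|u\|^2$. Hence

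$$R_l(u)\le(1-\delta)^{-2l}\{1+O(1/m)+o(1)\}(k/r)^{2l}\|u\|^2.$$

Hölder's inequality gives $R_\beta(u)\le R_l(u)^{\beta/l}\|u\|^{2-2\beta/l}$. The first part of (17) follows on choosing $\delta$ small and $m$ large.

For fixed $\alpha\ge0$, the orthonormal polynomials $\pi_i$ for the weight $s^{2\alpha}$ satisfy $s^{2\alpha+1}\pi_i^2\le C_\alpha$ on $[-1,1]$, uniformly in $i$ (Nevai, Erdélyi and Magnus, 1994). The cases $\alpha=0,1$ give $|\psi|^2\le Ck^ds^{-3}$ on the support of $U$.

By Rodrigues' formula, $F^{(k)}$ is a multiple of $s^{2m}\pi_k$ with $\alpha=m$. The probability density $s^{2m}\pi_k^2$ is at most $C/s$, so half of its mass lies in a fixed compact subinterval of $(-1,1)$. Since $m\ge2$, it follows that

$$\int(F^{(k)})^2s^{-3}dz\le CI_k\le Ck^{-2}I_{k+1}.$$

Thus $\kappa^2\int v^2|\psi|^2d\lambda\le Ck^d\int u^2d\lambda=Ck^d\|u\|^2/|\Pi|$. ∎

Both lower bounds use a compactly supported version of Pinsker's prior together with the van Trees inequality, as in Belitser and Levit (1995). Let $\omega=\theta\Omega\to\infty$ with $\theta\le1$, and fix a small $\epsilon>0$. Let $\varphi_a$ be the orthonormal sines and cosines with frequencies in $\epsilon\omega\le|\xi|\le(1-\epsilon)\omega$, and let $w_a$ be their weights. Put

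$$g=\sum_a\sigma_a\zeta_a\varphi_a,\qquad\sigma_a^2=\frac{w_a}{n(1-w_a)}.$$

The $\zeta_a$ are independent, with a common smooth compactly supported density of mean zero, variance $1-\epsilon$ and Fisher information at most $1+2\epsilon$. Every realization satisfies

$$\sup|g|\le C\omega^d/\sqrt n\to0,\qquad\|g\|\le C\omega^{-\beta},\qquad R_\beta(g)\le C.$$

By (3) and Chebyshev's inequality,

$$R_\beta(g)\le(1-\epsilon)Q\theta^{2\beta+d}+o_P(1). \tag{19}$$

Each prior below is carried by densities within $L^2$ distance $C\omega^{-\beta}$ of $1$, and gives $\mathcal F$ probability tending to one. Projecting an estimator onto that ball does not increase its loss at these densities, and makes the loss $O(\omega^{-2\beta})$. So $\mathrm{IMSE}^*$ is at least the Bayes risk minus $o(\omega^{-2\beta})$.

The van Trees inequality (Gill and Levit, 1995), applied with all other parameters held fixed and then averaged, gives

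$$E\langle\hat f-f,\varphi_a\rangle^2\ge\big\{EJ_f(\varphi_a)+(1+2\epsilon)\sigma_a^{-2}\big\}^{-1}. \tag{20}$$

Here $J_f$ replaces the information of the sample because, for an estimator depending only on $T$, the score can be replaced by its conditional expectation given $T$ and $f$.

**Proof of Theorem 1:** Put $\omega=\theta\Omega$, which tends to infinity. Apply Lemmas 1 and 2 with cutoff $(1-\delta)\omega$ and $\tau=1/\min_jk_j$. Letting $\delta\to0$ gives the upper bound.

For the lower bound, put $u=0$ if $\theta=1$. Otherwise take a bin with $k/r=\omega$ and the function $u$ of Lemma 5, scaled so that

$$\|u\|^2=(1-2\epsilon)Q(1-\theta^{2\beta+d})\omega^{-2\beta}.$$

Then $R_\beta(u)\le(1-\epsilon)Q(1-\theta^{2\beta+d})$. Splitting the Fourier series of $u$ at $\omega$ gives $\sup|u|\le C\omega^{d/2-\beta}\to0$.

Let $f=1+g\pm u$, with an independent fair sign, and write $S=S_{(1-\epsilon)\omega}$. Since $Pu=0$, Lemma 1 gives $\|Su\|=o(\|u\|)$. The cross term in $R_\beta(g\pm u)$ is thus $o(1)$. By (19), $f\in\mathcal F$ with probability tending to one. We split the loss as

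$$\|\hat f-f\|^2\ge\sum_a\langle\hat f-f,\varphi_a\rangle^2+\|(1-S)(\hat f-f)\|^2. \tag{21}$$

By (20) and the raw-data bound $J_f(\varphi_a)\le n(1+o(1))$, the sum has expectation at least $\sum_aw_a/\{(1+3\epsilon)n\}$ for large $n$.

Now suppose $\theta<1$. We have $|\Pi|\ge c(k/\omega)^d$ and $k\le C\omega$, so $n|\Pi|/\kappa^{2d}\ge cn/\Omega^{2d}$. As $\beta>d/2$, condition (10) holds for some $\eta>0$. Lemmas 4 and 5 give

$$J_{1+g+tu}(u)\le C\omega^d\|u\|^2\le C\omega^{d-2\beta}\to0,$$

uniformly in $g$ and $|t|\le1$. The derivative in $t$ of the probability of any event determined by $T$ is bounded by the square root of this information. Hence, given $g$, the two laws of $T$ have total variation distance $o(1)$.

For any vectors $h,h'$ we have $\|h-h'\|^2+\|h+h'\|^2\ge2\|h'\|^2$. Integrate this over the common part of the two laws, with $h=(1-S)\hat f$ and $h'=(1-S)u$. The last term of (21) then has expectation at least $(1-o(1))\|u\|^2$.

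Adding the two bounds, letting $\epsilon\to0$ and using (4) gives $\mathrm{IMSE}^*(D_n)\sim\rho_n(\omega)$. For $\theta=1$, the lower bound used only the information of the whole sample. Together with the upper bound, this proves (5). The last expression in (6) follows from (1) and (2). ∎

**Proof of Theorem 2:** (a) Fix $\delta<1/2$ and put $\omega=(1-2\delta)\Omega$. For $\tau\le\delta$, a bin that is not $\tau$-coarse meets the condition of Lemma 1. So $\|(1-P)S_\omega\|\to0$. Apply Lemma 2 and let $\delta\to0$.

(b) Suppose that, along a subsequence, the $\delta$-coarse bins have total volume at least $\alpha>0$. Write $N=N(D_n)$. Discard the bins with $|B_j|<\alpha q_j/(2N)$, whose total volume is at most $\alpha/2$. Since $\kappa_j^d/d!\le q_j\le N$, each remaining coarse bin satisfies

$$n|B_j|\ge\frac{\alpha nq_j^2}{2N^2}\ge cn^{2\eta}\kappa_j^{2d}. \tag{22}$$

By John's ellipsoid theorem, such a bin contains a parallelepiped of volume at least $c|B_j|$ with one edge parallel to a diameter of the bin. That edge has length at most $2r_j$. Take convex combinations, with weights $1-\delta/8$ and $\delta/8$, of the diameter and a face transversal to that edge. They form a prism $\Pi_j$ with $|\Pi_j|\ge c|B_j|$, whose half-axis in $z$ is a vector $\ell_j$ of length $(1-\delta/8)r_j$. By (22), these prisms satisfy (10) for large $n$.

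Let $\mathcal N$ be the orthogonal projection that sets a function to zero outside the prisms and, on $\Pi_j$, removes its Legendre terms in $z$ up to degree $k_j$. Then

$$\|\mathcal Ne_\xi\|^2=\sum_j|\Pi_j|\,t_{k_j}(\xi\cdot\ell_j).$$

For each $j$, at least $c\Omega^d$ frequencies satisfy

$$|\xi|\le(1-\delta/8)\Omega,\qquad\xi\cdot\ell_j\ge(1-\delta/4)\Omega|\ell_j|.$$

For these, $a=\xi\cdot\ell_j\ge(1-\delta/2)\Omega r_j$. Hence $a\ge\delta/2$ and $k_j\le\max\{2/\delta,(1-\delta/2)a\}$, so Lemma 3 gives $t_{k_j}(a)\ge c$. Their weights, for the cutoff $\Omega$, are also bounded below.

Use the prior $f=1+g$ with $\omega=\Omega$ and $\epsilon<\delta/8$. Put $\tau_a=\|\mathcal N\varphi_a\|^2$. We have just shown that

$$\sum_a\tau_aw_a^2\ge c\Omega^d, \tag{23}$$

with $c$ independent of $\epsilon$. The triangle inequality for $\sqrt{J_f}$ and Lemma 4 give, uniformly in $a$ and $g$,

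$$J_f(\varphi_a)\le\Big\{\sqrt{J_f(\varphi_a-\mathcal N\varphi_a)}+\sqrt{J_f(\mathcal N\varphi_a)}\Big\}^2\le n\{1-\tau_a+o(1)\}.$$

By (20), for large $n$ the Bayes risk is at least

$$\frac1{(1+3\epsilon)n}\sum_a\frac{w_a}{1-\tau_aw_a}\ \ge\ \frac1{(1+3\epsilon)n}\sum_a(w_a+\tau_aw_a^2).$$

Take $\epsilon$ small. By (4) and (23), $\mathrm{IMSE}^*(D_n)\ge(1+c)\rho_n(\Omega)$ along the subsequence, which contradicts efficiency. ∎

**Proof of Theorem 3:** For the lower bounds we may pass to a subsequence with $N(D_n)=O(N_0)$, so that Theorem 2(b) applies. Fix a small $\delta$. Outside a volume $o(1)$, each bin has either $\Omega r_j<\delta$ or $k_j>\max\{1/\delta,(1-\delta)\Omega r_j\}$.

The isodiametric inequality states that $|B_j|\le V_dr_j^d$. In the two cases it gives, respectively,

$$\frac{q_j}{|B_j|}\ge\frac{\Omega^d}{V_d\delta^d},\qquad\frac{q_j}{|B_j|}\ge\frac{k_j^d}{d!\,V_dr_j^d}\ge\frac{(1-\delta)^d\Omega^d}{d!\,V_d}. \tag{24}$$

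Multiply by $|B_j|$, sum, and let $\delta\to0$. Since $\Omega^d/(d!\,V_d)=\gamma_dN_0$, this proves (7). The second form of $\gamma_d$ is the duplication formula for the gamma function.

For rectangles, use $|B_j|\le(2r_j/\sqrt d)^d$ instead. If the orders are bounded, only the first case of (24) occurs for small $\delta$. This contradicts $N(D_n)=O(N_0)$.

For attainment, we construct for each $\epsilon>0$ a convex partition with

$$\sum_jV_dr_j^d\le1+\epsilon. \tag{25}$$

By Vitali's theorem, finitely many disjoint balls fill $I$ up to an arbitrarily small volume. Replace each ball by an inscribed convex polytope of nearly the same volume. These bins contribute at most $1$ to (25). Divide the remainder into convex polytopes and cut them by a cubical grid. As the mesh tends to zero, the pieces contribute at most $V_d(\sqrt d/2)^d$ times the volume of the remainder. This gives (25).

On this fixed partition take $k_j=\lceil\Omega r_j\rceil$. The designs are efficient by Theorem 1, and

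$$N(D_n)\sim\frac{\Omega^d}{d!}\sum_jr_j^d\le(1+\epsilon)\gamma_dN_0.$$

Now let $\epsilon$ decrease to zero slowly enough with $n$. For rectangular bins, a fixed partition into cubes gives the stated constant. ∎

Two corollaries cover equal bins and a fixed storage budget.

**Corollary 1:** *Let the bins be cubes of side $h$ with a common order $k$. If $k$ is bounded, the designs are efficient if and only if $\Omega h\to0$. If $k\to\infty$, they are efficient if and only if*

$$\liminf\frac{2k}{\sqrt d\,\Omega h}\ge1.$$

The second assertion is a case of Theorem 1. The first follows from Theorem 2, because $N(D_n)=O(N_0)$ along any subsequence on which $\Omega h$ stays away from zero.

**Corollary 2:** *Let $N\to\infty$ and $\theta=\min\{1,(N/(\gamma_dN_0))^{1/d}\}$. There are designs with at most $N$ moments for which $\mathrm{IMSE}^*(D_n)\le(1+o(1))\rho_n(\theta\Omega)$. No sequence with at most $N$ moments that meets the assumptions of Theorem 1 does asymptotically better.*

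For the first assertion, use the partition (25) with $k_j=\lceil(1-2\epsilon)\theta\Omega r_j\rceil$, and let $\epsilon$ decrease slowly. The second follows from Theorem 1 and the isodiametric bound $N(D)\ge(\min_jk_j/r_j)^d/(d!\,V_d)$.

## 4 Examples

Take first $d=1$ and $\beta=2$, so that $Q$ bounds $\int(f'')^2$. Then $\Omega=(15\pi Qn/2)^{1/5}$, and the raw-data minimax IMSE is about $0.399\,Q^{1/5}n^{-4/5}$. The least number of local moments that attains it is asymptotically

$$\Omega/2\approx0.94\,(Qn)^{1/5}.$$

Equal bins of width about $2k/\Omega$ suffice, with $k$ tending to infinity as slowly as desired.

For comparison, the formulas of Sagae and Scott (1997) for their linear estimator, at a fixed density of roughness $Q$, give $0.62\,(Qn)^{1/5}$ moments and an IMSE of $0.770\,Q^{1/5}n^{-4/5}$. About one and a half times that storage is therefore enough for the full minimax accuracy of the sample.

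Our second example compares moments with counts when storage is scarce, so that $N\to\infty$ but $N=o(N_0)$. Consider a histogram whose $N$ bins are the translates, modulo one, of a single cell by a lattice containing $\mathbb Z^d$. We use the link between aliasing and sphere packing known from sampling theory (Petersen and Middleton, 1962).

Let $\ell$ be a shortest nonzero vector of the dual lattice, and let $\Delta_d$ be the greatest density of a lattice sphere packing. The dual lattice has covolume $N$, so $V_d(|\ell|/2)^d\le\Delta_dN$. Hence there are two frequencies that differ by $2\pi\ell$ and have length at most

$$\omega'=2\pi(\Delta_dN/V_d)^{1/d}+\pi\sqrt d.$$

Their exponentials transform in the same way under lattice translations, so a nonzero combination of them integrates to zero over every bin. Let $u$ be a nonzero real or imaginary part of this combination, scaled to $\|u\|^2=Q\omega'^{-2\beta}$. For large $N$, the densities $1\pm u$ belong to $\mathcal F$ and give the counts the same law. The minimax IMSE from the counts is therefore at least $Q\omega'^{-2\beta}$.

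By Corollary 2, local moments asymptotically attain this error with $(1+o(1))\gamma_d\Delta_dN$ numbers. Blichfeldt (1929, 1935) proved that $\Delta_d\le(d+2)2^{-d/2-1}$ and $\Delta_8=\pi^4/384$. Also $\gamma_d\le\sqrt{\pi(d+1)/2}$, by log-convexity of the gamma function. These bounds give $\gamma_d\Delta_d<1$ for every $d\ge8$. In those dimensions local moments need less storage than every lattice histogram, by a factor that grows exponentially with $d$.

## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 Variance inflation

At the uniform density, the polynomial histogram $\tilde f$ has IMSE exactly $(N(D)-1)/n$. For an efficient design, (5) and (7) show that this is asymptotically at least $\gamma_d(\beta+d)/\beta$ times the minimax value. Thus $\tilde f$ itself is not asymptotically minimax over $\mathcal F$ for any sequence of designs. Under the condition of Theorem 2(a), however, the linear correction (8) removes the whole excess. Projecting (8) onto the closed convex set $\mathcal F$ also makes the estimate a continuous density, with no increase in risk.

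#### 5.1.2 Shape of the bins

Table 5.1.2 gives the constants of Theorem 3.

Table 5.1.2 Least asymptotic value of $N(D_n)/N_0$ for efficient designs.

| design | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ | large $d$ |
|---|---|---|---|---|---|---|
| convex bins | 1.57 | 2.00 | 2.36 | 2.95 | 4.06 | $\sqrt{\pi d/2}$ |
| rectangular bins | 1.57 | 3.14 | 6.41 | 27.1 | 1012 | $(\pi e/2)^{d/2}/\sqrt2$ |
| bounded orders | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The order that a bin needs is set by its diameter, while its share of the cube is its volume. This is why nearly round bins are best. Each entry is a limit as $n\to\infty$ with $d$ fixed, and the sample size needed to approach it may grow quickly with $d$.

#### 5.1.3 Scope of the results

The estimator (8) and the optimal designs use $\beta$ and $Q$. For equal cubes of fixed order, with $\Omega h$ tending to a positive constant, we prove that efficiency is lost but do not find the exact risk. Overlapping, nonconvex and data-dependent bins are not covered by the lower bounds of Section 3, and neither is the range $\beta\le d/2$.

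For $d\ge2$, some limit on storage is necessary in Theorem 2(b). Long and extremely thin bins will, with high probability, contain at most one observation each. Their first moments then reproduce the sample.

### 5.2 Concluding Remarks

For the Sobolev classes considered here, the confidence of Sagae and Scott in local moments is justified in a precise sense. A summary only $\gamma_d$ times as long as the list of coefficients in Pinsker's estimator retains the full asymptotic minimax accuracy of the data, and no asymptotically shorter summary by local moments on convex bins does. Counts, or moments of any bounded order, cannot achieve this with a constant multiple of that storage. It would be interesting to know whether moments on overlapping intervals, which those authors also suggested, can lower the constant $\pi/2$.
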